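\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\l{\langle}
\def\r{\rangle}
\def\ep{\varepsilon}
\def\d{\delta}

\begin{document}

\title[On the momentum cap in the adaptive heavy ball method]
{On the momentum cap in the adaptive heavy ball method: sharp worst-case rates for least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how far the convergence rates of Jin's adaptive heavy ball method can be improved for linear least squares problems. The method uses a fixed step-size and the known minimum value, and it selects its momentum coefficient from $[0,\beta]$ for a prescribed cap $\beta\in(0,\infty]$. For condition number $\kappa\ge4$, we prove that the worst-case number of iterations needed to reach a relative error $\tau\le 1/\kappa$ has the exact order
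$$
\big(\sqrt\kappa+\min\{1,|\beta-1|\}\,\kappa\big)\log(1/\tau),
$$
with constants depending only on the normalized step-size. Thus $\beta=1$ is the only fixed cap that improves on the worst-case order of the gradient method. The main part is the lower bound for $\beta>1$, including the uncapped method, for which we construct slowly contracting cycles in three variables. As an application, we show that for every fixed $\beta\ne1$ the known rates under growth error bound conditions have the optimal worst-case order for this method.
\end{abstract}

\maketitle

\section{\bf Introduction}

Consider the minimization of a convex function $f:\RR^d\to\RR$ with $L$-Lipschitz gradient, nonempty solution set $S$ and known minimum value $f_*$. For this problem Jin \cite{J2023} proposed a heavy ball method
\begin{align}\label{HB}
x_{k+1}=x_k-\frac{1+\mu_0}{L}\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\qquad 0\le\mu_0<1,
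\end{align}
in which $\beta_k$ minimizes, over an interval $[0,\beta]$, an upper bound for the distance from $x_{k+1}$ to a solution. We call $\beta\in(0,\infty]$ the cap. The iterates converge to some $x^\dag\in S$. If the growth error bound condition
\begin{align}\label{GEB}
\nu\, d(x,S)^p\le f(x)-f_*
\end{align}
holds on a ball around $x^\dag$ containing the iterates, then \cite[Theorem 4.4]{J2023} and its proof give
\begin{align}\label{rates}
\|x_k-x^\dag\|\le
\begin{cases}
e^{-c\nu k/L}\|x_0-x^\dag\| & \mbox{if } p=2,\\
C\,(L/(\nu k))^{1/(p-2)} & \mbox{if } p>2,
\end{cases}
\end{align}
where $c,C>0$ depend only on $\mu_0$ and $p$. These are the rates of the gradient method, and they do not depend on the cap. On the other hand, the least squares experiment in \cite{J2023}, performed with $\beta=1$, shows a clear acceleration. One may therefore ask whether (\ref{rates}) can be improved, at least for
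\begin{align}\label{LS}
f(x)=\frac12\|Ax-y\|^2 ,
\end{align}
where the nonzero eigenvalues of $A^TA$ lie in $[L/\kappa,L]$.

Earlier results do not settle this question. With suitable constant parameters the heavy ball method needs only $O(\sqrt\kappa)$ iterations per digit on (\ref{LS}) (\cite{P1964}). Its known failures to accelerate use nonquadratic functions and parameters fixed in advance; see \cite{GTD2025,LRP2016} for cycles with constant parameters and \cite{MZ2026} for predetermined schedules. Momentum methods that use $f_*$ have been studied in \cite{BTA2020,GTD2022,WJZ2023}. In particular, the method of \cite{GTD2022}, which minimizes the distance to the solution over both the step-size and the momentum coefficient, is optimal on (\ref{LS}). This suggests that a large cap, which leaves more freedom to the minimization, should be harmless. The lower bound closest to ours is that of \cite{HGJUZ2025}, where a quadratic function is used to show that the gradient method with the Polyak step-size does not accelerate; that method has no momentum.

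In this paper we will show that every fixed cap larger than one loses the acceleration in the worst case, already for least squares problems in three variables. The matrix need not be finely tuned: apart from its smallest eigenvalue, $A^TA/L$ only needs an eigenvalue in each of two open intervals. The initial guess, however, is specially chosen. We will also determine the dependence on the cap. Put
\begin{align}\label{T}
\ep:=\min\{1,|\beta-1|\},\qquad T:=\sqrt\kappa+\ep\kappa,
\end{align}
and let $\mathcal R_k$ be the supremum of $\|x_k-x^\dag\|/\|x_0-x^\dag\|$ over all problems (\ref{LS}) with the given $L$ and $\kappa$, in all dimensions, and over all $x_0\notin S$. For $\kappa\ge4$ we will prove that
\begin{align}\label{main}
\tfrac12\, e^{-Ck/T}\le \mathcal R_k\le 3\sqrt\kappa\, e^{-ck/T},\qquad \forall k\ge0,
\end{align}
where $c,C>0$ depend only on $\mu_0$. Hence the accelerated rate holds precisely when $|\beta-1|=O(\kappa^{-1/2})$.

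Section 2 contains the upper bound and the simple lower bound for $\beta<1$. Section 3 contains our main construction, which treats $\beta>1$. As an application, we will show in Section 4 that neither estimate in (\ref{rates}) can be improved in order, as a uniform bound, for any fixed $\beta\ne1$.

\section{\bf Convergence rates for least squares problems}

We first recall the method. Throughout we write $\sigma:=1+\mu_0\in[1,2)$ and $\omega:=1-\mu_0\in(0,1]$.

\begin{algorithm}[\cite{J2023}]\label{alg}
{\it Let $\alpha=\sigma/L$, $x_{-1}=x_0$ and $\tilde\gamma_0=0$. For $k\ge0$:
\begin{enumerate}
\item[(i)] Put $g_k=\nabla f(x_k)$ and $m_k=x_k-x_{k-1}$.
\item[(ii)] If $m_k=0$, put $\beta_k=0$. Otherwise let $\beta_k$ be the point of $[0,\beta]$ nearest to $(\alpha\l g_k,m_k\r-\tilde\gamma_k)/\|m_k\|^2$.
\item[(iii)] Define $x_{k+1}$ by (\ref{HB}) and put
$$
\tilde\gamma_{k+1}=\|x_{k+1}-x_k\|^2-\alpha\Big(f(x_k)-f_*+\frac{\|g_k\|^2}{2L}\Big)+\beta_k\tilde\gamma_k .
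$$
\end{enumerate}}
\end{algorithm}

Let $f$ be given by (\ref{LS}) and let $x^\dag$ be the point of $S$ nearest to $x_0$. The errors $z_k:=x_k-x^\dag$ stay in the range of $A^T$, on which $H:=\alpha A^TA$ has its spectrum in $[\sigma/\kappa,\sigma]$. They satisfy
\begin{align}\label{rec}
m_0=0,\qquad m_{k+1}=\beta_km_k-Hz_k,\qquad z_{k+1}=z_k+m_{k+1}.
\end{align}
We introduce
$$
\phi(h):=\frac h2\Big(1-\frac h\sigma\Big),\qquad q_k:=\l Hz_k,z_k\r,\qquad D_k:=\l\phi(H)z_k,z_k\r .
$$
Note that $0\le\phi\le1/4$ on $[0,\sigma]$, that $0\le D_k\le q_k/2$ and that $\|Hz_k\|^2\le\sigma q_k$. We further define
\begin{align}\label{eG}
e_0:=0,\qquad e_{k+1}:=\beta_ke_k+D_k,\qquad G_k:=e_k+\l m_k,z_{k+1}\r .
\end{align}
The formulas (\ref{rec}) and (\ref{eG}) make sense for any nonnegative sequence $\{\beta_k\}$. The next lemma tells us when such a sequence is the one selected by the algorithm.

\begin{lemma}\label{lem1}
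For any nonnegative sequence $\{\beta_k\}$ there holds
\begin{align}\label{Grec}
G_k-\beta_{k-1}G_{k-1}=\beta_k\|m_k\|^2-q_k+D_{k-1},\qquad k\ge1.
\end{align}
The coefficients selected by Algorithm \ref{alg} satisfy
\begin{align}\label{KKT}
G_k\le0\ \mbox{ if }\beta_k>0,\qquad G_k\ge0\ \mbox{ if }\beta_k<\beta .
\end{align}
If the previous coefficients are given and $m_k\ne0$, then (\ref{KKT}) determines $\beta_k\in[0,\beta]$ uniquely. Moreover, along the algorithm,
\begin{align}\label{Fejer}
\|z_k\|^2-\|z_{k+1}\|^2\ge\frac\omega2\,(e_{k+1}+q_k).
\end{align}
\end{lemma}

\begin{proof}
Since $\beta_{k-1}m_{k-1}=m_k+Hz_{k-1}$, the left hand side of (\ref{Grec}) equals
$$
D_{k-1}+\l m_k,m_{k+1}\r-\l Hz_{k-1},z_k\r
=D_{k-1}+\beta_k\|m_k\|^2-\l Hz_k,m_k+z_{k-1}\r ,
$$
which gives (\ref{Grec}). Next, step (iii) and (\ref{rec}) yield
\begin{align*}
\tilde\gamma_{k+1}&=\|m_{k+1}\|^2-q_k+D_k+\beta_k\tilde\gamma_k,\\
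\l m_{k+1},z_{k+1}\r&=\|m_{k+1}\|^2-q_k+\beta_k\l m_k,z_k\r .
\end{align*}
Hence $\tilde\gamma_k=e_k+\l m_k,z_k\r$ and
$$
G_k=\beta_k\|m_k\|^2-(\alpha\l g_k,m_k\r-\tilde\gamma_k).
$$
For $m_k\ne0$, (\ref{KKT}) is therefore the characterization of the nearest point in step (ii). For $m_k=0$ it holds because $\beta_k=0$ and $G_k=e_k\ge0$. Finally,
\begin{align*}
\|z_k\|^2-\|z_{k+1}\|^2&=\|m_{k+1}\|^2-2\l m_{k+1},z_{k+1}\r\\
&=2\beta_k(e_k-G_k)+\beta_k^2\|m_k\|^2+2q_k-\|Hz_k\|^2 .
\end{align*}
By (\ref{KKT}) this is at least $2\beta_ke_k+\omega q_k$. As $e_{k+1}\le\beta_ke_k+q_k/2$, we obtain (\ref{Fejer}).
\end{proof}

Inequality (\ref{Fejer}) is a version of \cite[Lemma 4.2]{J2023} which retains the term $e_{k+1}$. This term is large when the recent momentum coefficients are close to one. When they are small, we will use instead the quadratic invariant of the leapfrog scheme, that is, of (\ref{rec}) with $\beta_k\equiv1$.

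\begin{theorem}\label{thm:up}
Consider Algorithm \ref{alg} for (\ref{LS}) with any $\beta\in(0,\infty]$, and let $T$ be given by (\ref{T}). There is an absolute constant $c>0$ such that
$$
\|x_k-x^\dag\|\le3\sqrt\kappa\,e^{-c\omega^2k/T}\|x_0-x^\dag\|,\qquad\forall k\ge0 .
$$
\end{theorem}

\begin{proof}
Let $\Lambda:=\min\{\sqrt\kappa,1/\ep\}$, so that $\Lambda/\kappa\ge1/T$, and let $M:=\lfloor\omega\Lambda/600\rfloor$. If $M=0$, then $1/\kappa\ge\omega/(600T)$, and the result follows from (\ref{Fejer}) and $q_k\ge\|z_k\|^2/\kappa$. So we may assume $M\ge1$, in which case $\ep=|\beta-1|\le1/600$.

Define $E_k:=\|m_k\|^2-\l Hz_k,m_k\r+q_k$. From $|\l Hz_k,m_k\r|\le(\|m_k\|^2+q_k)/\sqrt2$ we have
\begin{align}\label{Eeq}
\tfrac14(\|m_k\|^2+q_k)\le E_k\le2(\|m_k\|^2+q_k).
\end{align}
Since $E_{k+1}=\|m_{k+1}\|^2+\l Hz_k,z_{k+1}\r=\beta_k\l m_k,m_{k+1}\r+q_k$, we also have $E_1=q_0$ and
$$
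E_{k+1}-E_k=(\beta_k-1)F_k,\qquad F_k:=(1+\beta_k)\|m_k\|^2-\l Hz_k,m_k\r .
$$
Let $k\ge1$. If $\beta_k<\min\{\beta,1\}$, then $G_k\ge0\ge\beta_{k-1}G_{k-1}$ by (\ref{KKT}). Thus (\ref{Grec}) gives
$$
\beta_k\|m_k\|^2\ge q_k-\tfrac12q_{k-1}=\tfrac12q_k+\l Hz_k,m_k\r-\tfrac12\l Hm_k,m_k\r ,
$$
and hence $F_k\ge\frac12q_k+\frac\omega2\|m_k\|^2\ge\frac\omega4E_k$. Otherwise $|\beta_k-1|\le\ep$, and $|F_k|\le16E_k$ by (\ref{Eeq}). In both cases
\begin{align}\label{Edec}
E_{k+1}\le\exp\Big(17\ep-\frac\omega4[1-\beta_k]_+\Big)E_k .
\end{align}

We divide $\{1,\dots,JM\}$ into $J$ consecutive blocks of length $M$, and call a block damped if the sum of $[1-\beta_k]_+$ over it is at least $1/2$. If at least half of the blocks are damped, then (\ref{Eeq}), (\ref{Edec}) and $17\ep M\le\omega/32$ imply
$$
\|z_{JM+1}\|^2\le4\kappa E_{JM+1}\le8\kappa\, e^{-\omega J/32}\|z_0\|^2 .
$$
Consider now a block $\{j-M,\dots,j-1\}$ which is not damped. Every product of consecutive coefficients in it is at least $1/2$, so $e_{k+1}\ge\frac12\sum_{i=j-M}^kD_i$ for each $k$ in the block. For $1\le i\le M$ and $h\in[\sigma/\kappa,\sigma]$ we have $\frac i2\phi(h)+h\ge i/(8\kappa)$, as one sees by treating $h\le\sigma/2$ and $h>\sigma/2$ separately. Summing (\ref{Fejer}) and using the monotonicity of $\|z_k\|$, we get
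$$
\|z_{j-M}\|^2-\|z_j\|^2\ge\frac\omega2\sum_{i=1}^M\Big(\frac i2D_{j-i}+q_{j-i}\Big)\ge\frac{\omega M^2}{32\kappa}\|z_j\|^2 .
$$
Since $M^2\le\kappa$, such a block multiplies $\|z_k\|^2$ by at most $\exp(-\omega M^2/(64\kappa))$. Whichever kind of block is in the majority, we conclude that
$$
\|z_{JM+1}\|^2\le8\kappa\exp\Big(-\frac{\omega JM^2}{128\kappa}\Big)\|z_0\|^2 .
$$
For $k\ge1$ it remains to take $J=\lfloor(k-1)/M\rfloor\ge k/M-1$ and to use $M/\kappa\ge\omega/(1200T)$.
\end{proof}

For caps below one, the term $\ep\kappa$ in $T$ is already needed in one variable.

\begin{proposition}\label{prop:below}
Let $0<\beta<1$ and $\kappa\ge4$. If $x_0-x^\dag$ is an eigenvector of $A^TA$ with eigenvalue $L/\kappa$, then
$$
\|x_k-x^\dag\|\ge e^{-12k/(\ep\kappa)}\|x_0-x^\dag\|,\qquad\forall k\ge0 .
$$
\end{proposition}

\begin{proof}
We may regard $z_k$ as a scalar, with $z_0>0$ and $H=h:=\sigma/\kappa\le1/2$. Assume that $z_0,\dots,z_k>0$. If $\beta_k=0$, then $z_{k+1}=(1-h)z_k$. If $\beta_k>0$, then $k\ge1$, and with $\pi_j:=\beta_{j+1}\cdots\beta_{k-1}$ we have
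$$
-m_k=h\sum_{j<k}\pi_jz_j>0,\qquad e_k\ge\frac h4\sum_{j<k}\pi_jz_j^2,\qquad\sum_{j<k}\pi_j\le\frac1\ep .
$$
By the Cauchy--Schwarz inequality $m_k^2\le4he_k/\ep$, while $e_k\le|m_k|z_{k+1}$ by (\ref{KKT}). Therefore $|m_k|\le4hz_{k+1}/\ep$. In both cases
$$
z_{k+1}\ge\frac{1-h}{1+4h/\ep}\,z_k\ge e^{-6h/\ep}z_k ,
$$
and the result follows by induction.
\end{proof}

\section{\bf Caps above one lose the acceleration}

For $\beta>1$ we will take $H=\mathrm{diag}(h_0,h_1,h_2)$ with $h_0\ll h_1\ll h_2\approx1$ and arrange the following behavior. The momentum first grows geometrically, and the method makes in effect one long Polyak step. This step hardly changes the first coordinate and reverses the sign of the second, much as in the example of \cite{HGJUZ2025}. It also inflates the third coordinate. That coordinate then collapses in one or two iterations, which forces the choice $\beta_k=0$. All momentum gathered in the first coordinate is lost, and the process starts again.

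For $b>1$ let $v_k$ be the polynomials generated by the constant coefficient $b$, i.e.
$$
v_{-1}=v_0=1,\qquad v_{k+1}(h)=(1+b-h)v_k(h)-bv_{k-1}(h).
$$
We start with their behavior near $h=1$. We say that an index $n\ge2$ is good for $h$ if $|v_n(h)|>\frac65|v_{n-1}(h)|$.

\begin{lemma}\label{lem:high}
Let $b>1$ and $|h-1|\le0.01$. Among any four consecutive indices $n\ge2$ at least one is good for $h$, and all are good if $b\ge5$. There is an absolute constant $C$ such that, for every good $n$,
$$
|v_j(h)|\le C\,(1+\log b^{n-1})\,b^{(j-n)/2}\,|v_n(h)|,\qquad0\le j\le n .
$$
\end{lemma}

\begin{proof}
Suppose first that $1+b-h\ge2\sqrt b$. This holds if $b\ge5$, and it forces $b>3.9$. From $v_1=1-h$ and $v_2=(1-h)^2-bh$ we get $|v_2|\ge b/2\ge\sqrt b\,|v_1|$. By induction, the recurrence gives $|v_k|\ge\sqrt b\,|v_{k-1}|$ for all $k\ge2$. Together with $v_0\le2|v_2|/b$ this proves the assertions.

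Otherwise $b<4.1$ and $1+b-h=2\sqrt b\cos\vartheta$ with $0<\vartheta<\pi/2$. Two consecutive $v_k$ cannot both vanish, and $\rho_k:=v_k/v_{k-1}\in\RR\cup\{\infty\}$ satisfies $\rho_{k+1}=1-h+b(1-1/\rho_k)$. Consequently
\begin{align*}
0.9<\rho_k\le1.2&\ \Longrightarrow\ \rho_{k+1}\le0.9,\\
0<\rho_k\le0.9&\ \Longrightarrow\ \rho_{k+1}<0,\\
-1.2\le\rho_k\le0&\ \Longrightarrow\ |\rho_{k+1}|>1.2 ,
\end{align*}
so one of any four consecutive indices is good. For a good $n$ the numbers $t_i:=b^{i/2}v_{n-i}/v_n$ satisfy $t_0=1$, $|t_1|<2$ and $t_{i+1}=2t_i\cos\vartheta-t_{i-1}$. Hence
$$
|t_i|=\frac{|t_1\sin i\vartheta-\sin(i-1)\vartheta|}{\sin\vartheta}\le3\min\Big\{n,\frac1{\sin\vartheta}\Big\},\qquad 0\le i\le n.
$$
If $b\le2$ then $\cos\vartheta\le0.72$, and if $b>2$ then $n\le1+\log_2b^{n-1}$. This gives the estimate.
\end{proof}

We now introduce a small parameter $\d>0$ and work in one of two settings:
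\begin{enumerate}
\item[(I)] $b=\d^{-8}$, $n=2$ and $\beta\in[b,\infty]$;
\item[(II)] $b=\beta\in(1,B]$ for a fixed number $B$, and $\d^{-8}\le b^{n-1}\le B^4\d^{-8}$.
\end{enumerate}
Up to the end of the proof of Proposition \ref{prop:cycle}, the symbols $O$, $o$ and $\asymp$ refer to $\d\to0$. They may depend on $\mu_0$ and, in setting (II), on $B$. They are uniform in everything else, in particular as $\beta\downarrow1$. We put
$$
\Pi:=b^{n-1}\asymp\d^{-8},\quad\theta:=1-\frac1b,\quad\ell:=\log\frac1\d,\quad p_k:=\sum_{j=0}^{k-1}b^j,\quad s_k:=\sum_{j=1}^kp_j .
$$
Since $1-b^{-n}\le n\theta\le1+\log\Pi$, we have $1/2\le n\theta=O(\ell)$. The identities $\theta p_k=b^{k-1}(1-b^{-k})$ and $\theta s_k=p_k-k/b$ then give
\begin{align}\label{ps}
\theta s_k\le p_k\le\frac{b^{k-1}}\theta,\qquad p_n=\frac\Pi\theta(1+o(1)),\qquad s_n=\frac\Pi{\theta^2}(1+o(1)).
\end{align}
Moreover $\sum_{j<k}b^{-j}\ge\frac kn\sum_{j<n}b^{-j}\ge k/(2n\theta)$ for $k\le n$, so that
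\begin{align}\label{kb}
kb^{k-1}=O(\ell p_k),\qquad1\le k\le n .
\end{align}

\begin{lemma}\label{lem:low}
In either setting, uniformly for $0\le h\le3/s_n$ and $1\le k\le n$, there hold
\begin{gather*}
v_k(h)-v_{k-1}(h)=-hp_k(1+o(1)),\qquad v_k(h)=1-hs_k(1+o(1)),\\
\sum_{j=0}^{k-1}b^{k-1-j}v_j(h)^2=p_k(1+o(1)).
\end{gather*}
\end{lemma}

\begin{proof}
Assume that $|v_j-1|\le2hs_j$ for $j<k$, which is true for $k=1$. By (\ref{ps}) and (\ref{kb}),
$$
\sum_{j<k}b^{k-1-j}|v_j-1|\le\frac{2hkb^{k-1}}{\theta^2}=O(\ell/\Pi)\,p_k .
$$
Since $v_k-v_{k-1}=-h\sum_{j<k}b^{k-1-j}v_j$, the first formula follows. Summation gives the second, which closes the induction for small $\d$. The third follows from the same estimate because $|v_j|\le7$.
\end{proof}

We are now ready to construct the cycle. Let
$$
h_*:=1+\d\ \mbox{ if }\mu_0>0,\qquad h_*:=1-2\d^2\ \mbox{ if }\mu_0=0,
$$
and consider numbers $h_0,h_1,h_2$ with
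\begin{align}
&0<h_0s_n<\d,\label{A0}\\
&1<h_1s_n<3,\qquad-\frac\theta{50}<v_n(h_0)+v_n(h_1)<-\frac\theta{100},\label{A1}\\
&|h_2-h_*|<\d^3,\qquad n\mbox{ is good for }h_2.\label{A2}
\end{align}
For small $\d$ these conditions imply $0<h_0<h_1<h_2<\sigma$.

\begin{proposition}\label{prop:cycle}
Consider setting (I) or (II), and let $\d$ be sufficiently small, depending only on $\mu_0$ and, in setting (II), on $B$. If $H=\mathrm{diag}(h_0,h_1,h_2)$ satisfies (\ref{A0})--(\ref{A2}), then there exist $z_0\ne0$, $N\in\{n+1,n+2\}$ and $\varrho\ge1-2h_0s_n$ such that Algorithm \ref{alg} produces
$$\beta_N=0\qquad\mbox{and}\qquad z_N=\varrho\,\mathrm{diag}(1,-1,1)\,z_0 .
$$
\end{proposition}

\begin{proof}
We will prescribe the coefficients in terms of two parameters
$$
(\chi,\eta)\in Q:=[0,1/20]\times[1/2,2],
$$
and then choose $z_0$ and $(\chi,\eta)$ so that (\ref{KKT}) holds. For prescribed coefficients let $w_k(h)$ and $G_k(h)$ denote the values of $z_k$ and $G_k$ in the scalar case $H=h$, $z_0=1$. If $z_0=(\sqrt{a_0},\sqrt{a_1},\sqrt{a_2})$, then
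$$
z_k=w_k(H)z_0\qquad\mbox{and}\qquad G_k=\sum_{i=0}^2a_iG_k(h_i).
$$

{\it Step 1: the coefficients.} Put
$$
\beta_0=0,\qquad\beta_k=b\ \mbox{ for }1\le k\le n-2,\qquad\beta_{n-1}=(1-\chi)b .
$$
Then $w_k=v_k$ for $k<n$, and $w_n=(1-\chi)v_n+\chi(1-h)v_{n-1}$. Let $W:=w_n(h_2)$ and $r:=w_{n-1}(h_2)/W$. By (\ref{A2}) we have $|W|\ge0.9|v_n(h_2)|>0$ and $|r|\le0.93$. Lemma \ref{lem:high} gives
\begin{align}\label{W}
w_j(h_2)/W=O(\ell b^{(j-n)/2})\ \mbox{ for }0\le j\le n,\qquad1/W=O(\ell\d^4).
\end{align}
Next put $\beta_n=\xi:=\eta\d/(1-r)\asymp\d$, so that
\begin{align}\label{u}
u:=w_{n+1}(h_2)/W=1-h_2+\eta\d .
\end{align}
For $0<h\le3/s_n$, Lemma \ref{lem:low} and $bp_{n-1}=p_n-1$ yield
\begin{align}\label{low1}
w_n(h)-w_{n-1}(h)=-hp_n(1-\chi+o(1)),\qquad w_{n+1}(h)-w_n(h)=o(hp_n).
\end{align}

If $\mu_0>0$ we take $N:=n+1$. If $\mu_0=0$ we take $N:=n+2$ and define $\beta_{n+1}=\zeta$ by requiring $w_N(h_2)=w_N(h_0)$. This requirement is a linear equation of the form
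$$
\zeta\,\big(1-u+O(1/|W|)\big)=(1-h_2)u+O(1/|W|).
$$
In this case $u=\d(\eta+o(1))$, so (\ref{W}) shows that $\zeta=\d^3(2\eta+o(1))>0$. In both cases we put $\beta_N=0$.

All the prescribed coefficients lie in $[0,\beta]$ and depend continuously on $(\chi,\eta)$. From (\ref{low1}) and $\zeta=o(1)$ we obtain
\begin{align}\label{low2}
w_k(h)=v_n(h)+(\chi+o(1))hp_n,\qquad n\le k\le N,\quad0<h\le3/s_n .
\end{align}
In particular, $w_k(h_0)=1+o(1)$ and $w_k(h_1)=O(1)$ for all $k\le N$. By (\ref{A1}) we also have $-1.1\le w_n(h_1)\le-0.8$.

{\it Step 2: the initial guess.} For $1\le k\le n-1$, it follows from (\ref{eG}) that
$$
G_k(h)=\phi(h)\sum_{j<k}b^{k-1-j}v_j(h)^2+\big(v_k(h)-v_{k-1}(h)\big)w_{k+1}(h).
$$
For these $k$ we therefore have
\begin{align}\label{Gk}
\begin{split}
G_k(h_i)&=h_ip_k\Big(\frac12-w_{k+1}(h_i)+o(1)\Big),\qquad i=0,1,\\
G_k(h_2)&=O(\ell^3p_kW^2/\Pi).
\end{split}
\end{align}
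The first formula comes from Lemma \ref{lem:low}. The second comes from (\ref{W}) and (\ref{kb}) in setting (II). In setting (I) it comes from $G_1(h_2)=\phi(h_2)-h_2W$ and $|W|\asymp\Pi$.

We take $a_2:=W^{-2}$ and determine $a_0,a_1$ from the two linear equations
\begin{align}\label{lin}
G_{n-1}=0,\qquad\xi\|m_n\|^2-q_n+D_{n-1}=0 .
\end{align}
Let $U_i:=\xi\Pi a_ih_i$ for $i=0,1$. By (\ref{ps}) we have $p_n^2=\Pi s_n(1+o(1))$. Using this together with (\ref{low1}), (\ref{Gk}), $\xi\ell^3\to0$ and $\xi\Pi\to\infty$, we can write (\ref{lin}) as
\begin{align}\label{sys}
\begin{split}
\Big(-\frac12+o(1)\Big)U_0+\Big(\frac12-w_n(h_1)+o(1)\Big)U_1&=o(1),\\
o(1)\,U_0+\big(h_1s_n(1-\chi)^2+o(1)\big)U_1&=1-\phi(h_2)r^2+o(1).
\end{split}
\end{align}
Here $\frac12-w_n(h_1)\in[1.3,1.6]$, $h_1s_n(1-\chi)^2\in[0.9,3]$ and $1-\phi(h_2)r^2\in[0.75,1]$. Thus (\ref{sys}) has a unique solution. It is positive, satisfies $U_0\asymp U_1\asymp1$, and is continuous on $Q$. For this choice of $z_0$, (\ref{Grec}) and (\ref{lin}) give
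\begin{align}\label{zero}
G_{n-1}=G_n=0 .
\end{align}
Since $a_0h_0\asymp a_1h_1\asymp\d^7$, the first two coordinates contribute only $O(\d^7)$ to $q_k$ and $D_k$ for $k\le N$.

{\it Step 3: the cap is active for $1\le k\le n-2$.} This range is empty in setting (I). In setting (II) we prove $G_k<0$ by downward induction, starting from $G_{n-1}=0$.

If $s_{k+1}\le s_n/3$, then $w_{k+1}(h_1)\ge-o(1)$ by Lemma \ref{lem:low}. Hence (\ref{Gk}) and the first equation in (\ref{sys}) give
$$
\xi\Pi G_k/p_k=U_1\big(w_n(h_1)-w_{k+1}(h_1)\big)+o(1)<0 .
$$
If $s_{k+1}>s_n/3$, then $p_{k+1}>\theta s_n/3$, and so
$$
\|m_{k+1}\|^2\ge a_1h_1^2p_{k+1}^2(1+o(1))\ge\frac{a_1h_1\Pi}{10}\asymp\frac1\d .
$$
On the other hand, $\beta_{k+1}\ge0.95$, and $q_{k+1}=O(\ell^2)$ by (\ref{W}). It follows from (\ref{Grec}) that $bG_k<G_{k+1}\le0$.

{\it Step 4: closing the cycle.} Define $\Phi:=(w_N(h_0)+w_N(h_1))/\theta$ on $Q$. By (\ref{low2}) and (\ref{ps}),
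$$
\Phi=\frac{v_n(h_0)+v_n(h_1)}\theta+\chi h_1s_n+o(1).
$$
Thus (\ref{A1}) shows that $\Phi<0$ for $\chi=0$ and $\Phi>0$ for $\chi=1/20$.

If $\mu_0>0$, we use (\ref{W}) and (\ref{u}) to see that
$$
\Psi:=\frac{w_N(h_2)-w_N(h_0)}{\d W}=\eta-1+o(1).
$$
If $\mu_0=0$, then $\phi(h_2)=\d^2(1+o(1))$. Also $\xi\|m_n\|^2\le q_n=O(1)$ by (\ref{lin}), whence $\|m_{n+1}\|=O(1)$. In this case (\ref{Grec}) and (\ref{zero}) show that
$$
\Psi:=-\frac{G_{n+1}}{\d^2}=\frac{h_2u^2-\phi(h_2)+O(\d^3)}{\d^2}=\eta^2-1+o(1).
$$
In both cases $\Psi<0$ for $\eta=1/2$ and $\Psi>0$ for $\eta=2$.

The Poincar\'e--Miranda theorem (\cite{K1997}) states that two continuous functions on a rectangle with these sign properties have a common zero. We fix such a point $(\chi,\eta)\in Q$. In both cases we then have $G_k=0$ for $n-1\le k\le N-1$, and
$$
\varrho:=w_N(h_0)=-w_N(h_1)=w_N(h_2).
$$
By (\ref{low2}) and Lemma \ref{lem:low}, $\varrho\ge1-2h_0s_n$.

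It remains to check the last coefficient. By (\ref{Grec}),
$$
G_N=D_{N-1}-q_N\ge\phi(h_2)\,\frac{w_{N-1}(h_2)^2}{W^2}-\varrho^2q_0 .
$$
Here $q_0=O(\d^7)$ by (\ref{W}). The first term on the right equals $\frac12(1-1/\sigma)+o(1)$ if $\mu_0>0$, and $\d^4(\eta^2+o(1))$ if $\mu_0=0$. Hence $G_N>0$.

We have now verified (\ref{KKT}) for $1\le k\le N$. For these $k$ the first coordinate of $m_k$ is negative, because all $w_j(h_0)$ are positive. By Lemma \ref{lem1} and induction, Algorithm \ref{alg} selects exactly the prescribed coefficients.
\end{proof}

Repeating the cycle gives our main lower bound.

\begin{theorem}\label{thm:low}
For each $\mu_0\in[0,1)$ there is a constant $C_1\ge1$ with the following property. Let $\beta\in(1,\infty]$ and $\kappa\ge C_1/\ep^2$. Then there are nonempty open intervals $I_1,I_2\subset(1/\kappa,1)$ such that, whenever $\|A\|^2\le L$ and $A^TA/L$ has the eigenvalue $1/\kappa$ and an eigenvalue in each of $I_1$ and $I_2$, the problem (\ref{LS}) admits an initial guess $x_0\notin S$ for which Algorithm \ref{alg} satisfies
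$$
\|x_k-x^\dag\|\ge\frac12\exp\Big(-\frac{C_1k}{\ep\kappa}\Big)\|x_0-x^\dag\|,\qquad\forall k\ge0 .
$$
For fixed $\mu_0$ and $\beta$, the same intervals can be used for all sufficiently large $\kappa$.
\end{theorem}

\begin{proof}
First fix $\d=\d_1$ so small that Proposition \ref{prop:cycle} applies in setting (I), and put $B:=\d_1^{-8}$. This covers $\beta\ge B$. Then fix $\d=\d_2$ so small that the proposition applies in setting (II) with this $B$, which covers the remaining caps. By Lemma \ref{lem:high}, in either setting $n$ can be taken good for $h_*$. Thus (\ref{A2}) holds on an open interval around $h_*$. Note that $\Pi$ and $1/\d$ are now bounded in terms of $\mu_0$ alone, and that $\theta\ge\ep/2$.

Put $h_0:=\sigma/\kappa$. By (\ref{ps}) we have $h_0s_n\le8\Pi/(\kappa\ep^2)$, so (\ref{A0}) holds if $C_1$ is large. By Lemma \ref{lem:low}, $v_n(h_0)+v_n(h)$ is close to $1$ at $h=1/s_n$ and close to $-1$ at $h=3/s_n$. Hence (\ref{A1}) holds for all $h_1$ in some open interval. Dividing the two intervals by $\sigma$ gives $I_1$ and $I_2$. The same argument solves (\ref{A1}) for $h_0=0$. Since (\ref{A1}) is an open condition, one interval then works for all small $h_0$, which gives the last assertion.

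For a matrix $A$ as in the statement, we apply Proposition \ref{prop:cycle} on the span of the three eigenvectors. Because $\beta_N=0$, the iterates after $x_N$ are those of a new run started at $x_N$. Rescaling $z_0$ or changing the signs of its coordinates does not affect the selected coefficients. Therefore $\|z_{jN}\|=\varrho^j\|z_0\|$ for all $j\ge0$, where $\varrho\ge e^{-3h_0s_n}\ge1/2$. By the monotonicity of $\|z_k\|$,
$$
\|z_k\|\ge\varrho^{\lceil k/N\rceil}\|z_0\|\ge\tfrac12\,e^{-3h_0s_nk/N}\|z_0\| .
$$
Since $s_n/N\le\Pi/(n\theta^2)\le4\Pi/\ep$, the proof is complete.
\end{proof}

We can now determine the worst-case rate for all choices of the parameters.

\begin{theorem}\label{thm:main}
For each $\mu_0\in[0,1)$ there are constants $c,C>0$ such that (\ref{main}) holds for all $\beta\in(0,\infty]$ and $\kappa\ge4$. Consequently, for $0<\tau\le1/\kappa$, the least $k$ with $\mathcal R_k\le\tau$ has the exact order $T\log(1/\tau)$, with constants depending only on $\mu_0$.
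\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:up}. If $\ep^2\kappa\ge C_1$, then $T\le2\ep\kappa$, and the lower bound follows from Proposition \ref{prop:below} or from Theorem \ref{thm:low} with a diagonal $3\times3$ matrix.

Otherwise $T\le(1+\sqrt{C_1})\sqrt\kappa$, and we use the classical lower bound for Krylov methods (\cite{G1979,NY1983}), whose proof we recall. Let $k\ge1$, let $t_0,\dots,t_k$ be the extremal points of the Chebyshev polynomial of degree $k$ for $[\sigma/\kappa,\sigma]$, and let $\lambda_0,\dots,\lambda_k$ be the values at $0$ of the associated Lagrange polynomials. The $\lambda_i$ alternate in sign, so $\Gamma:=\sum_i|\lambda_i|$ is the modulus of the Chebyshev polynomial at $0$. Thus
$$
\Gamma\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k\le e^{4k/\sqrt\kappa}.
$$
Take $H=\mathrm{diag}(t_i)$ and $z_0=(|\lambda_i|^{1/2})_i$. Then $z_k=w(H)z_0$ for a polynomial $w$ of degree at most $k$ with $w(0)=1$, and hence $1=\sum_i\lambda_iw(t_i)\le\|z_0\|\,\|z_k\|$. Since $\|z_0\|^2=\Gamma$, we obtain $\mathcal R_k\ge1/\Gamma$. This proves (\ref{main}), and the last assertion follows by taking logarithms.
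\end{proof}

\section{\bf An application: sharpness under growth error bound conditions}

We return to the rates (\ref{rates}). The following result shows that, for a fixed cap other than one, no better uniform estimate is possible even for strongly convex quadratic functions.

\begin{corollary}\label{cor}
Fix $\mu_0\in[0,1)$ and $\beta\in(0,\infty]$ with $\beta\ne1$. There are constants $c,C>0$, depending only on $\mu_0$ and $\beta$, such that the following hold for all $L,\nu>0$.
\begin{enumerate}
\item[(i)] If $L/\nu\ge C$, there are a strongly convex quadratic function on $\RR^3$ with $L$-Lipschitz gradient, satisfying (\ref{GEB}) with $p=2$ everywhere, and an initial guess $x_0\ne x^\dag$ such that
$$
\|x_k-x^\dag\|\ge\tfrac12\,e^{-C\nu k/L}\|x_0-x^\dag\|,\qquad\forall k\ge0 .
$$
\item[(ii)] For each $p>2$ and each integer $K\ge C$, there are a strongly convex quadratic function on $\RR^3$ with $L$-Lipschitz gradient and an initial guess, both depending on $K$, such that (\ref{GEB}) holds on a ball around $x^\dag$ containing all iterates, and
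$$
\|x_K-x^\dag\|\ge c\Big(\frac L{2\nu K}\Big)^{\frac1{p-2}},\qquad
\min_{k\le K}f(x_k)-f_*\ge\frac{cL\|x_0-x^\dag\|^2}K .
$$
\end{enumerate}
\end{corollary}

\begin{proof}
For every large $\kappa$, Proposition \ref{prop:below} or Theorem \ref{thm:low} provides a problem in $\RR^3$ and an initial guess with
$$
f(x)-f_*\ge\frac L{2\kappa}\|x-x^\dag\|^2,\qquad\|x_k-x^\dag\|\ge\tfrac12\,e^{-C'k/\kappa}\|x_0-x^\dag\| ,
$$
where $C'$ depends only on $\mu_0$ and $\beta$. For (i) we take $\kappa=L/(2\nu)$. For (ii) we take $\kappa=K$. Then (\ref{GEB}) holds on the ball of radius $R:=(L/(2\nu K))^{1/(p-2)}$ around $x^\dag$. We rescale the initial error to have norm $R/2$. By (\ref{Fejer}) the iterates stay in this ball, and the two displayed inequalities give both estimates.
\end{proof}

Since Theorem \ref{thm:low} only asks for eigenvalues in two open intervals, it also applies to standard discretizations.

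\begin{example}
Let $A\in\RR^{(d+1)\times d}$ be the first difference matrix with zero boundary values, and let $L=\|A\|^2$. The eigenvalues of $A^TA$ are $4\sin^2(j\pi/(2d+2))$ for $1\le j\le d$. Thus $\kappa$ has order $d^2$, and for large $d$ the spectrum of $A^TA/L$ meets any given open subinterval of $(0,1)$. Fix $\mu_0$ and $\beta$, and suppose that the error is to be reduced by a factor of four. If $\beta=1$, then $O(d\log d)$ iterations suffice for every initial guess, by Theorem \ref{thm:up}. If $\beta\ne1$, then for all large $d$ some initial guess requires at least $cd^2$ iterations, with $c>0$ independent of $d$.
\end{example}

\begin{remark}
The value $\beta=1$ used in the experiment of \cite{J2023} is therefore the only fixed cap with an accelerated worst-case guarantee for least squares problems. Our lower bounds concern specially chosen initial guesses in exact arithmetic, and we make no claim about typical ones. Theorem \ref{thm:up} uses the quadratic structure, and we do not claim an accelerated rate for general convex functions when $\beta=1$.
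\end{remark}

\end{document}
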